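# Robust Inductive Matrix Completion under Adversarial Corruption and Infinite Variance, with Global Linear Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study inductive matrix completion (IMC) when the noise may have infinite variance and an adversary, after seeing the sample, overwrites part of it. The target has rank $r$, there are $n$ features per side, and the factors and features have incoherence $\mu_0$ and $\mu_1$. Zhou, Dong and Kong [2026] treat finite-variance noise and leave both extensions open. We give an algorithm that combines feature-dependent Huber thresholds with a convex rank projection. Started at zero, it contracts by a factor $1/2$ per iteration from $O(\mu_0\mu_1rn\log(\mu_1n))$ entries, whatever the ambient dimension, condition number and signal strength. It tolerates a fraction $c/(\mu_0r)$ of corruptions in every feature direction, and recovery is exact when the remaining entries are noiseless. This fraction has optimal order, and so does the sample size when $\mu_1$ is at most polynomial in $n$. With $N$ entries, corruption level $\varepsilon$ and a noise moment of order $\alpha\in(1,2]$, the root mean square error attains the minimax rate $\sigma(n/N+\varepsilon)^{1-1/\alpha}$ for bounded rank and incoherence.

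## 1 Introduction

IMC predicts the missing entries of a large matrix from known row and column features. It models the matrix as $L^*=X_LM^*X_R^\top$, so that only a small low-rank core $M^*$ has to be learned [Jain and Dhillon, 2013, Xu et al., 2013]. The sample can then be so sparse that most rows contain no observation.

Such data are rarely clean. Zhou et al. [2026] study Huber gradient descent under independent noise of variance at most $\sigma^2$. They state local linear convergence to an error $\sigma\sqrt{rn\log d/p}$, up to condition-number factors, where $d$ is the ambient dimension and $p$ the sampling rate. They name adversarial corruption and infinite variance as open problems.

Both extensions meet the same obstacle. An estimation error can be concentrated on a few rows, where it looks like a group of outliers. The features also allow outliers in other rows to create such an error, and a constant Huber threshold cannot repair it (Remark 3.7).

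This raises three questions. **(i)** Can IMC withstand an adaptive adversary with no more samples than noiseless recovery needs? **(ii)** How much corruption can be tolerated? **(iii)** What accuracy is possible without a second moment?

Table 1: Comparison of theoretical guarantees. Here $\kappa$ is the condition number.

| Work | Noise | Adversary | Sample size | Linear convergence |
|---|---|---|---|---|
| Chen [2015] | none | no | $\mu_0\mu_1rn\log(\mu_1n)\log d$ | convex program |
| Yang and Ma [2026] | sub-Gaussian | no | $\kappa^2\mu_0^2\mu_1r^2n\log d$ | after initialization |
| Zhou et al. [2026], as stated | finite variance | no | $\mu_1^2rn\log d$ | local |
| This paper | no moments required | adaptive, level $c/(\mu_0r)$ | $\mu_0\mu_1rn\log(\mu_1n)$ | global, factor $1/2$ |

### 1.1 Our Contributions

**(i)** We prove a restricted isometry property on a set that contains every error our algorithm can make, including errors steered by the adversary (Theorem 3.4). **(ii)** We prove global linear convergence under corruption, reusing the whole sample in each iteration (Theorem 3.6). **(iii)** We bound the statistical error for independent noise with no moment assumption (Corollary 3.8). This includes the finite-variance rate of Zhou et al., with no condition number or signal-strength requirement. **(iv)** We give lower bounds on sample size, corruption level and error (Theorem 3.9).

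### 1.2 Related Work

Table 1 lists the closest IMC guarantees. Lemma B.2 of Zhou et al. asserts an isometry on all matrices of rank $2r$. This cannot hold at their sample size: with identity features, a matrix supported on one unobserved entry is annihilated. Theorem 3.9 also shows that $\mu_0$ must enter the sample size. We use none of their results.

Without features or noise, the optimal sample size was obtained by Hariri [2026] and Yan et al. [2026]. Wang and Fan [2025] treat completion with finite-variance noise, and Sun et al. [2020] treat Huber regression below two moments. Yi et al. [2016] and Cherapanamjeri et al. [2017] allow a bounded fraction of outliers in each row and column, with sample sizes quadratic in $r$. Niranjan et al. [2017] study outliers with features when the matrix is fully observed.

Several of our tools have precedents. The projection adds leverage constraints to the matrix perspective relaxation [Bertsimas et al., 2023]. Spectral conditions on outlier sets appear in robust regression [Bhatia et al., 2015]. Log-determinant potentials remove logarithms in online matrix prediction [Christiano, 2014, Liu et al., 2020]. The passage from martingale inequalities to online learners follows Pisier [1975] and Srebro et al. [2011]. Chaining in the supremum norm for sums of squares follows Rudelson and Vershynin [2008] and Guédon et al. [2008].

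### 1.3 Notation

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean or spectral, Frobenius and nuclear norms. The largest row norm is $\|\cdot\|_{2,\infty}$. The dilation of $Z$ is $\bar Z=\begin{pmatrix}0&Z\\Z^\top&0\end{pmatrix}$. Put $n=\max(n_1,n_2)$ and $d=\max(d_1,d_2)$. The letters $c,C$ denote positive absolute constants.

## 2 Problem Formalization and Algorithm

Let $X_L\in\mathbb R^{d_1\times n_1}$ and $X_R\in\mathbb R^{d_2\times n_2}$ have orthonormal columns, and let $M^*$ have rank at most $r$. For an entry $e=(i,j)$, let $a_e$ be row $i$ of $X_L$ and $b_e$ be row $j$ of $X_R$. For any core matrix $Z$ put $Z_e=a_e^\top Zb_e$, so that $\sum_eZ_e^2=\|Z\|_F^2$. We observe
$$Y_e=M^*_e+\xi_e+o_e,\qquad e\in\Omega,$$
where $\xi$ is noise and $o$ is corruption. For $u\in\mathbb R^\Omega$ define
$$\mathcal W(u)=\frac1p\sum_{e\in\Omega}u_ea_eb_e^\top,\qquad \|u\|_\Omega^2=\frac1p\sum_{e\in\Omega}u_e^2 .$$

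We measure corruption in each feature direction. Let
$$V_e=\operatorname{diag}\Big(\frac{a_ea_e^\top}{pd_2},\frac{b_eb_e^\top}{pd_1}\Big).$$
Weights $w\in[0,1]^\Omega$ are *$\varepsilon$-spread* if $\sum_ew_eV_e\preceq\varepsilon I$, and a set is $\varepsilon$-spread if its indicator is. With identity features, this means at most $\varepsilon pd_2$ entries per row and $\varepsilon pd_1$ per column.

Let $\mathcal S$ consist of the matrices $P=\operatorname{diag}(P_L,P_R)$ satisfying
$$0\preceq P\preceq I,\quad \operatorname{tr}P\le2r,\quad a_e^\top P_La_e\le\frac{\mu_0r}{d_1},\quad b_e^\top P_Rb_e\le\frac{\mu_0r}{d_2}\quad\text{for all }e.$$
Our convex substitute for low rank and incoherence is
$$\|Z\|_\sharp^2=\min\Big\{\tfrac12\operatorname{tr}Q:\ \begin{pmatrix}P&\bar Z\\\bar Z&Q\end{pmatrix}\succeq0,\ P\in\mathcal S\Big\}.\tag{1}$$
Write $\psi_\tau(x)=\operatorname{sign}(x)\min(|x|,\tau)$ for the Huber score, applied entrywise to vectors. Set $\rho=2^{-10}/(\mu_0r)$.

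> **Algorithm 1: Feature-Adaptive Huber Descent**
>
> **Input:** the data, $X_L,X_R,p,r,\mu_0$, and base thresholds $\tau_e\in[0,\infty]$.
>
> Set $M_0=0$. For $t=0,1,\dots$:
>
> 1. Compute $R_e=Y_e-(M_t)_e$ and $g_e=(|R_e|-\tau_e)_+$.
> 2. Find $\Lambda\succeq0$ minimizing $\rho\operatorname{tr}\Lambda+\sum_{e\in\Omega}(g_e^2-\langle\Lambda,V_e\rangle)_+$. Put $h_e=\langle\Lambda,V_e\rangle^{1/2}$.
> 3. Put $G=M_t+\mathcal W(\psi_{\tau+h}(R))$.
> 4. Let $M_{t+1}$ minimize $\|Z\|_\sharp^2-2\langle G,Z\rangle$.

Step 2 raises the thresholds in those feature directions where too many residuals would be clipped. Large residuals in such a direction must come from estimation error, so they should be retained.

## 3 Theoretical Analysis

**Assumption 3.1 (Bernoulli sampling).** Each entry belongs to $\Omega$ independently with probability $p$.

**Assumption 3.2 (Noise and corruption).** The $\xi_e$ are independent of each other and of $\Omega$. The vector $o$ has $\varepsilon$-spread support. Subject to this, it may depend arbitrarily on $M^*$, $\Omega$ and $\xi$.

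**Assumption 3.3 (Incoherence).** The core is fixed, with compact singular value decomposition $M^*=U\Sigma V^\top$, and
$$\|X_LU\|_{2,\infty}^2\le\frac{\mu_0r}{d_1},\quad\|X_RV\|_{2,\infty}^2\le\frac{\mu_0r}{d_2},\quad\|X_L\|_{2,\infty}^2\le\frac{\mu_1n_1}{d_1},\quad\|X_R\|_{2,\infty}^2\le\frac{\mu_1n_2}{d_2}.$$

This is the standard form of incoherence. The weighted form in Zhou et al. implies it with $\kappa\mu_0$ in place of $\mu_0$. We may assume $\mu_0\ge1$ and $\mu_0r\le\mu_1n$. Put
$$N=pd_1d_2,\qquad K=\mu_0\mu_1r(n_1+n_2).$$
Let $\mathcal T=\{UA^\top+BV^\top\}$ be the tangent space, and define
$$\mathcal B=\{Z\in\mathcal T:\|Z\|_F\le1\}+\{Z:\|Z\|_\sharp\le1\},\qquad\|W\|_\circ=\sup_{Z\in\mathcal B}\langle W,Z\rangle .$$

**Theorem 3.4 (Restricted Isometry).** *Suppose that Assumptions 3.1 and 3.3 hold, $\delta\in(0,1/2]$, and*
$$N\ge CK\log(K/\delta).\tag{2}$$
*Then with probability at least $1-\delta/3$,*
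$$\sup_{Z\in\mathcal B}\Big|\frac1p\sum_{e\in\Omega}Z_e^2-\|Z\|_F^2\Big|\le\frac1{64}.\tag{3}$$

**Definition 3.5 (Distance).** Let $D(Z)^2=\|Z-M^*\|_F^2+\|Z\|_\sharp^2-\|Z\|_F^2$ and $D_t=D(M_t)$.

By Lemma B.2, $D(Z)\ge\|Z-M^*\|_F$. Also $D_0=\|M^*\|_F$.

**Theorem 3.6 (Global Linear Convergence).** *Suppose that Assumption 3.3 and (3) hold. Take any decomposition $Y_e-M_e^*=\zeta_e+\eta_e$ on $\Omega$ for which $\{e:|\zeta_e|>\tau_e\}$ is $(\rho/2)$-spread. Then for every $t$,*
$$D_{t+1}\le\tfrac12D_t+4\|\mathcal W(\psi_\tau(\zeta))\|_\circ+16\|\eta\|_\Omega .\tag{4}$$
*In particular, if $\tau=0$ and $o$ has $(\rho/2)$-spread support, then for every vector $\xi$,*
$$\|M_t-M^*\|_F\le2^{-t}\|M^*\|_F+32\|\xi\|_\Omega .$$

**Remark 3.7.** Since $\|V_e\|\le\mu_1n/N$, the theorem tolerates $cN/K$ corruptions placed anywhere. It tolerates a constant fraction when they are dispersed and $\mu_0r$ is bounded. Indeed, fix a pattern occupying at most a fraction $\rho/8$ of each row and column. Under (2), Lemma B.1(a) shows that its observed part is $(\rho/2)$-spread with probability $1-\delta$.

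A constant threshold does not suffice. Appendix F gives rank-one examples in which the ordinary Huber estimator has root mean square error at least $c\varepsilon^2\tau\sqrt{\mu_1n}$, while the limiting error of Algorithm 1 is at most $48\varepsilon\tau$.

To state the statistical rates, define
$$\mathcal E=\sup_t\frac{\|M_t-M^*\|_F-2^{-t}\|M^*\|_F}{\sqrt{d_1d_2}},\qquad \ell=\log(1/\delta).$$
Thus $\mathcal E$ is the floor of the root mean square error over the entries of $L^*$.

**Corollary 3.8 (Estimation Error).** *Suppose that Assumptions 3.1–3.3 and (2) hold, with $\varepsilon\le\rho/4$. Each of the following holds with probability at least $1-\delta$, simultaneously for all admissible corruptions.*

*(a) (No moments.) Use $\tau_e=\tau$. Suppose that for all $e$,*
$$\mathbb P(|\xi_e|>\tau)\le\rho/16,\qquad\mathbb E\psi_\tau(\xi_e)^2\le\nu^2,\qquad|\mathbb E\psi_\tau(\xi_e)|\le\beta .$$
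*Then*
$$\mathcal E\le C\Big(\nu\sqrt{\frac{K+\ell}N}+\beta+\frac{\tau\sqrt K\,\ell}N+\sqrt r\,\varepsilon\tau\Big).\tag{5}$$

*(b) (Fractional moments.) Suppose that $\mathbb E\xi_e=0$ and $\mathbb E|\xi_e|^\alpha\le\sigma^\alpha$, where $1<\alpha\le2$, and that $\ell\le\sqrt K$. Put $\chi=K/N+\sqrt r\varepsilon$ and use $\tau_e=\sigma\min(\chi,\rho/16)^{-1/\alpha}$. Then*
$$\mathcal E\le C\sigma\Big(\chi^{1-1/\alpha}+(\mu_0r)^{1/\alpha-1/2}\sqrt{K/N}+(\mu_0r)^{1/\alpha}\sqrt r\,\varepsilon\Big).\tag{6}$$
*When $\chi=O(1/(\mu_0r))$, the right side is $O(\sigma\chi^{1-1/\alpha})$.*

*(c) (Finite variance.) Suppose that $o=0$, $\mathbb E\xi_e=0$ and $\mathbb E\xi_e^2\le\sigma^2$. Put $\ell'=\log(2n/\delta)$ and use $\tau_e=\sigma\sqrt{pn/\ell'}/(\|a_e\|\|b_e\|)$. Then for all $t$,*
$$\|M_t-M^*\|_F\le2^{-t}\|M^*\|_F+C\sigma\sqrt{rn\ell'/p}.$$

For example, take Cauchy noise of scale $\sigma$, with $\varepsilon=0$ and $\ell\le\sqrt K$. Part (a) with $\tau=16\sigma/\rho$ gives $\mathcal E\le C\sigma\sqrt{\mu_0rK/N}$.

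**Theorem 3.9 (Lower Bounds).** *Let $d_1=d_2=d$, $n_1=n_2=n\ge2r$, $\mu_0,\mu_1\ge4$ and $\mu_0r\le\mu_1n\le d$. Each statement holds for every estimator, on some instance satisfying Assumptions 3.1–3.3.*

*(a) If $p\le1/2$, $\delta\le1/8$ and $N\le K\log(n/\delta)/64$, the error exceeds any prescribed value with probability greater than $\delta$, even when $\xi=o=0$.*

*(b) If $\varepsilon\ge8/(\mu_0r)$, the error exceeds any prescribed value with probability at least $3/8$. This holds with $\xi=0$ and at most $32N/K$ corruptions.*

*(c) If $N\ge4rn$ and $\varepsilon\le1$, then under the moment conditions of Corollary 3.8(b), with probability at least $1/6$,*
$$\|\widehat M-M^*\|_F/d\ge c\sigma(rn/N+\varepsilon)^{1-1/\alpha}.$$

For bounded incoherence, (6) is therefore minimax optimal in each of these cases:

- bounded rank, with every admissible $N$, $\varepsilon$ and $\alpha$;
- any rank, with $\varepsilon=0$ and $\alpha=2$;
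- any rank and any $\alpha$, with $\varepsilon=0$ and $N\gtrsim r^2n$.

**Computational Complexity.** Each iteration solves two semidefinite programs, which we take to be solved exactly. They have matrix variables of order $O(n)$ and $O(|\Omega|+d)$ scalar constraints. After $\lceil\log_2(\|M^*\|_F/x)\rceil$ iterations, the optimization error is at most $x$.

**Proof Sketch.** **First**, a log-determinant potential summed over all scales gives a martingale inequality for $\|\cdot\|_\circ$ with no logarithmic factor. **Second**, that inequality yields an online learner whose updates partition $\mathcal B$. Chaining conditional expectations along these partitions proves (3). **Finally**, complementary slackness in Step 2 shows that the added thresholds cost only a small fraction of the current error.

## 4 Conclusion

At essentially the sample size needed for noiseless recovery, IMC can withstand an adaptive adversary at the optimal corruption level, together with noise of infinite variance.

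**Limitations and Future Work.** For growing rank, (6) and the lower bound can differ by a power of $r$ when $\varepsilon>0$, or when $\alpha<2$ and $N\ll r^2n$. The logarithm-free error bounds depend on $\mu_0\mu_1$. The base threshold in Corollary 3.8 requires a noise scale. Our iterations cost more than factorized gradient steps, and we report no experiments.

# Supplementary Materials

**Roadmap of the Appendix.** Appendix A fixes notation, and Appendix B collects the technical lemmas. Appendices C, D and E prove Theorem 3.4, Theorem 3.6 and Corollary 3.8. Appendix F proves the lower bounds.

## A Notation and Technical Definitions

Put $p_0=K/(d_1d_2)$, so that $p_0/p=K/N$. When needed, we regard $a_e$ and $b_e$ as the vectors $(a_e,0)$ and $(0,b_e)$ in $\mathbb R^{n_1+n_2}$. Let $\Pi=\operatorname{diag}(UU^\top,VV^\top)$, which belongs to $\mathcal S$, and let $\Pi^\perp=I-\Pi$. The orthogonal projection onto $\mathcal T$ satisfies
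$$\|\mathcal P_{\mathcal T}(a_eb_e^\top)\|_F^2\le\|U^\top a_e\|^2\|b_e\|^2+\|a_e\|^2\|V^\top b_e\|^2\le p_0.\tag{A.1}$$

Let $s_1,s_2,\dots$ be independent uniform signs. A finite sequence of entries $e_k$ and real numbers $y_k$ is *predictable* if $(e_k,y_k)$ is a function of $s_1,\dots,s_{k-1}$.

## B Technical Lemmas

**Lemma B.1 (Standard Inequalities).** *Let $x>0$. Each bound holds with probability at least $1-e^{-x}$.*

*(a) [Tropp, 2012] For independent positive semidefinite $m\times m$ matrices with $\|A_k\|\le R$,*
$$\Big\|\sum A_k\Big\|\le2\Big\|\sum\mathbb EA_k\Big\|+R(x+\log m).$$

*(b) [Tropp, 2012] Let $A_k$ be independent centered $n_1\times n_2$ matrices with $\|A_k\|\le R$. If $\|\sum\mathbb EA_kA_k^\top\|$ and $\|\sum\mathbb EA_k^\top A_k\|$ are at most $v$, then $\|\sum A_k\|\le C(\sqrt{vx'}+Rx')$, where $x'=x+\log(n_1+n_2)$.*

*(c) (Talagrand's inequality; Klein and Rio [2005].) Let $F=\sup_f|\sum_kf_k(X_k)|$ over a countable class, with independent $X_k$. Suppose that $\mathbb Ef_k(X_k)=0$, $|f_k|\le R$ and $\sum_k\mathbb Ef_k(X_k)^2\le v$. Then $F\le2\mathbb EF+C(\sqrt{vx}+Rx)$.*

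*(d) An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by at most $L\sqrt{2x}$.*

**Lemma B.2 (Geometry of the Projection).**

*(a) $\|\cdot\|_\sharp$ is a norm, $\|Z\|_\sharp\ge\|Z\|_F$, and $\|M^*\|_\sharp=\|M^*\|_F$.*

*(b) $Z-M^*\in2D(Z)\mathcal B$ for every $Z$.*

*(c) If $Z$ minimizes $\|Z\|_\sharp^2-2\langle G,Z\rangle$, then $D(Z)\le4\|G-M^*\|_\circ$.*

*(d) For $Z\in\mathcal B$ and $\varepsilon$-spread weights $w$,*
$$\|Z\|_F\le2,\quad\|Z\|_*\le3\sqrt r,\quad|Z_e|\le3\sqrt{p_0},\quad\frac1p\sum_{e\in\Omega}w_eZ_e^2\le8\mu_0r\varepsilon .$$

*Proof.* (a) The function in (1) is convex, even and homogeneous of degree two. It is finite because $\mathcal S$ contains a positive multiple of $I$. Since $P\preceq I$, feasibility implies $Q\succeq\bar Z^2$. For $M^*$, the pair $(\Pi,(\bar M^*)^2)$ is feasible.

(b) Let $(P,Q)$ attain (1). We have $\Pi^\perp P\Pi^\perp\preceq2P+2\Pi$, so $\frac14\Pi^\perp P\Pi^\perp\in\mathcal S$. Conjugate the block matrix in (1) by $\operatorname{diag}(\frac12\Pi^\perp,2\Pi^\perp)$. This gives
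$$\|\mathcal P_{\mathcal T^\perp}Z\|_\sharp^2\le2\operatorname{tr}(\Pi^\perp Q)\le2\operatorname{tr}(Q-\bar Z^2)+2\|(\bar Z-\bar M^*)\Pi^\perp\|_F^2\le4D(Z)^2.$$
The remaining part $\mathcal P_{\mathcal T}(Z-M^*)$ has Frobenius norm at most $D(Z)$.

(c) Comparing the objective at $Z$ and at $M^*$ gives $D(Z)^2\le2\langle G-M^*,Z-M^*\rangle$. Apply (b).

(d) We treat the two summands of $\mathcal B$ separately. If $Z\in\mathcal T$ and $\|Z\|_F\le1$, then $\|Z\|_*\le\sqrt{2r}$, and $Z_e^2\le p_0$ by (A.1). Also
$$Z_e^2\le\frac{2\mu_0r}{d_1}\|U^\top Zb_e\|^2+\frac{2\mu_0r}{d_2}\|Z^\top(I-UU^\top)a_e\|^2,$$
so $p^{-1}\sum w_eZ_e^2\le2\mu_0r\varepsilon$.

If $\|Z\|_\sharp\le1$, then $Z_e^2\le(a_e^\top Pa_e)(b_e^\top Qb_e)$ with $\operatorname{tr}Q\le2$. Hence $Z_e^2\le2p_0$ and $p^{-1}\sum w_eZ_e^2\le2\mu_0r\varepsilon$.

The range of $\bar Z$ lies in that of $P$. On that range, diagonalize $P^{-1/2}\bar ZP^{-1/2}$, with eigenvalues $\lambda_i$. Let $x_i$ be the images of its orthonormal eigenvectors under $P^{1/2}$. Then
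$$P=\sum x_ix_i^\top,\quad\bar Z=\sum\lambda_ix_ix_i^\top,\quad\sum\lambda_i^2\|x_i\|^2=\operatorname{tr}(\bar ZP^{+}\bar Z)\le2.\tag{B.1}$$
By Cauchy–Schwarz, $2\|Z\|_*\le\sqrt{2\operatorname{tr}P}\le2\sqrt r$. The triangle inequality combines the bounds for the two summands. ∎

**Lemma B.3 (Martingale Inequality).** *For every predictable sequence,*
$$\mathbb E\Big\|\sum_ks_ky_ka_{e_k}b_{e_k}^\top\Big\|_\circ^2\le Cp_0\,\mathbb E\sum_ky_k^2 .$$

*Proof.* The tangent summand of $\mathcal B$ is handled by (A.1) and orthogonality of martingale differences. It remains to treat the unit ball of $\|\cdot\|_\sharp$.

Put $c_L=\mu_1n_1/d_1$ and $c_R=\mu_1n_2/d_2$. Let $\mathcal V$ list the $d_1+d_2$ padded rows of $X_L/\sqrt{c_L}$ and $X_R/\sqrt{c_R}$. For $v\in\mathcal V$ and $P\in\mathcal S$,
$$\|v\|\le1,\qquad v^\top Pv\le p_0/(c_Lc_R).\tag{B.2}$$

*Step 1: the potential.* Fix $\gamma_0>0$. For weights $\gamma_v\ge\gamma_0$, let $\Gamma=\sum_v\gamma_vvv^\top$. This matrix is block diagonal and positive definite. For $j\in\mathbb Z$ define
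$$T_j=I+4^{-j}\Gamma+\sum_{l\ge0}2^{-l}\,\Gamma(4^{j-l}I+\Gamma)^{-1},\qquad H_j=2^{-j}T_j^{-1/2}\bar WT_j^{-1/2}.$$
Let $\phi(x)=-\log(1-x^2)-x^2$ on $(-1,1)$, and $\phi=\infty$ elsewhere. Set
$$\Phi(W,\gamma)=\sum_v\gamma_v+\sum_{j\in\mathbb Z}4^j\operatorname{tr}\phi(H_j),\qquad\Psi(W)=\min_\gamma\Phi(W,\gamma).$$

The function $\Phi$ is lower semicontinuous, at least $\sum\gamma_v$, and finite for large weights. So the minimum is attained and $\Psi$ is lower semicontinuous. Near a point where $\Phi$ is finite, $\|H_j\|=O(2^{-|j|})$. The $j$-th term and the derivatives used below are then $O(4^{-|j|})$, which justifies termwise differentiation.

At a minimizer, $\|H_j\|<1$ for all $j$. Hence $|x^\top\bar Wx|\le3\cdot2^j\|x\|^2+2^{-j}x^\top\Gamma x$ for every $x$. Optimizing over $j$ gives $|x^\top\bar Wx|\le5\|x\|\|\Gamma^{1/2}x\|$. Apply this to (B.1), and use Cauchy–Schwarz and (B.2):
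$$\sup_{\|Z\|_\sharp\le1}\langle W,Z\rangle^2\le C\sup_{P\in\mathcal S}\operatorname{tr}(\Gamma P)\le\frac{Cp_0}{c_Lc_R}\Psi(W).\tag{B.3}$$

*Step 2: optimality of the weights.* Fix $W$ and a minimizing $\gamma$. With $\hat x=T_j^{-1/2}x$, define the nonnegative quadratic forms
$$A_j(x)=\hat x^\top H_j^2(I-H_j^2)^{-1}\hat x,\qquad B_j(x)=\hat x^\top H_j^4(I-H_j^2)^{-1}\hat x .$$
We claim that
$$\sum_jA_j(v)\le C\qquad(v\in\mathcal V).\tag{B.4}$$

Put $v_i=4^i(4^iI+\Gamma)^{-1}v$, and let a dot denote differentiation in $\gamma_v$. Then
$$4^j\dot T_j=vv^\top+\sum_{l\ge0}2^lv_{j-l}v_{j-l}^\top .$$
Since $\operatorname{tr}\phi(H_j)=\sum_{k\ge2}k^{-1}\operatorname{tr}(2^{-j}T_j^{-1}\bar W)^{2k}$, its derivative is
$$-2\operatorname{tr}\big(H_j^4(I-H_j^2)^{-1}T_j^{-1/2}\dot T_jT_j^{-1/2}\big).$$
Increasing $\gamma_v$ is feasible, so $\dot\Phi\ge0$. This says
$$\sum_j\Big(B_j(v)+\sum_{l\ge0}2^lB_j(v_{j-l})\Big)\le\frac12.\tag{B.5}$$

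For $L\ge2$, separate the eigenvalues of $H_j^2$ at $1/L$ to obtain
$$A_j(x)\le LB_j(x)+\frac2L\,x^\top T_j^{-1}x.\tag{B.6}$$
Write $u_i=v_i-v_{i-1}$. Since $v_i\to0$ as $i\to-\infty$, we have $v=(v-v_j)+\sum_{l\ge0}u_{j-l}$. Cauchy–Schwarz gives
$$A_j(v)\le C\Big(A_j(v-v_j)+\sum_{l\ge0}2^{l/4}A_j(u_{j-l})\Big).$$
Use (B.6) with $L=2$ on the first term and $L=2^{1+l/2}$ on the others. Then sum over $j$ and apply (B.5), using $B_j(x-x')\le2B_j(x)+2B_j(x')$. The result is
$$\sum_jA_j(v)\le C\Big(1+\sum_j(v-v_j)^\top T_j^{-1}(v-v_j)+\sum_i\|u_i\|^2\Big).$$

Consider an eigenvector of $\Gamma$ with eigenvalue $g$. Its multiplier in the first sum is at most $\sum_j(4^{-j}g)^2/(1+4^{-j}g)^3\le C$. The multipliers defining the $u_i$ are nonnegative and sum to one, so $\sum_i\|u_i\|^2\le1$. This proves (B.4).

*Step 3: the second derivative.* Let $a,b\in\mathcal V$ be a left and a right feature. Keep $\gamma$ fixed and move $W$ in the direction $ab^\top$. The matrix $H_j$ is a dilation, so its spectrum is symmetric and
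$$\operatorname{tr}\phi(H_j)=-2\log\det(I-H_j)-\operatorname{tr}H_j^2 .$$
With $J=(I-H_j)^{-1}$, the second derivative of $4^j\operatorname{tr}\phi(H_j)$ equals
$$4\big[(\hat a^\top J\hat a)(\hat b^\top J\hat b)+(\hat a^\top J\hat b)^2-\|\hat a\|^2\|\hat b\|^2\big].$$
Even powers of $H_j$ are block diagonal, and odd powers are off-diagonal. Therefore $\hat a^\top J\hat a=\|\hat a\|^2+A_j(a)$, and likewise for $b$. Moreover,
$$(\hat a^\top J\hat b)^2=\big(\hat a^\top H_j(I-H_j^2)^{-1}\hat b\big)^2\le A_j(a)\big(\|\hat b\|^2+A_j(b)\big).$$
Since $\|\hat a\|,\|\hat b\|\le1$, the second derivative is at most $8[A_j(a)+A_j(b)+A_j(a)A_j(b)]$. By (B.4), the sum over $j$ is at most an absolute constant $C_1>0$.

*Step 4: conclusion.* Consider $y\mapsto\Psi(W+yab^\top)-C_1y^2$. At every point it is touched from above by a locally smooth function with negative second derivative. After subtracting any affine function, it therefore has no local minimum. Being lower semicontinuous, it is concave. Thus
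$$\tfrac12\Psi(W+yab^\top)+\tfrac12\Psi(W-yab^\top)\le\Psi(W)+C_1y^2 .$$
For $W=(c_Lc_R)^{-1/2}\sum s_ky_ka_{e_k}b_{e_k}^\top$, iteration gives
$$\mathbb E\Psi(W)\le(d_1+d_2)\gamma_0+C_1\mathbb E\sum y_k^2.$$
Apply (B.3) and let $\gamma_0\to0$. ∎

**Lemma B.4 (Sums of Squares).** *Let $\mathcal F\subset\mathbb R^m$ be compact and symmetric, and put $|w|_{\mathcal F}=\sup_{z\in\mathcal F}\langle w,z\rangle$. Let $\mathbf 1_e$ denote a coordinate vector. Suppose that*
$$\mathbb E\Big|\sum_ks_ky_k\mathbf 1_{e_k}\Big|_{\mathcal F}^2\le\mathbb E\sum_ky_k^2$$
*for every predictable sequence. Then, for a standard Gaussian vector $g$,*
$$\mathbb E\sup_{z\in\mathcal F}\sum_eg_ez_e^2\le C\sqrt{\log(m+2)}\,\sup_{z\in\mathcal F}\|z\|+C .$$

*Proof.* Put $L=\log(m+2)$. The hypothesis for one step gives $\|z\|_\infty\le1$ on $\mathcal F$. By approximation we may assume that $\mathcal F$ is finite.

*Step 1: an online learner.* Taking the supremum over predictable sequences, define
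$$\Upsilon(w)=\sup\mathbb E\Big[\Big|w+\sum s_ky_k\mathbf 1_{e_k}\Big|_{\mathcal F}-\frac12\sum y_k^2\Big].$$
This function is convex, and $|w|_{\mathcal F}\le\Upsilon(w)\le|w|_{\mathcal F}+\frac12$. Prepending one step shows that $\Upsilon(w+y\mathbf 1_e)+\Upsilon(w-y\mathbf 1_e)\le2\Upsilon(w)+y^2$. Fix a subgradient $f(w)$ at each $w$. Then
$$\Upsilon(w+y\mathbf 1_e)\le\Upsilon(w)+yf_e(w)+y^2.\tag{B.7}$$

Given $z\in\mathcal F$, start from $w_0=0$. At time $k\ge0$, let $x_k=\|z-f(w_k)\|_\infty$, attained at the coordinate $e_k$. If $x_k<1/m$, put $y_k=0$. Otherwise give $y_k$ the sign of $z_{e_k}-f_{e_k}(w_k)$, and let $|y_k|$ be the power of two in $(x_k/4,x_k/2]$. Set $w_{k+1}=w_k+y_k\mathbf 1_{e_k}$.

The quantity $\Upsilon(w_k)-\langle w_k,z\rangle$ is nonnegative and starts at most at $1/2$. By (B.7), it decreases by at least $y_k^2$ at time $k$. Hence $\sum y_k^2\le1/2$. In particular, each move $(e_k,y_k)$ has at most $e^{CL}$ possible values.

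*Step 2: partitions.* Let $i_*=\lceil\log_2m\rceil$. For $0\le i\le i_*$, partition $\mathcal F$ according to the first $2^i$ moves. These partitions are nested, and the $i$-th has at most $\exp(C2^iL)$ cells.

Points of a cell share $w_k$ and $y_k$ for $k<2^i$, and each satisfies $x_k\le4|y_k|+1/m$. So the cell has diameter in the supremum norm at most
$$\omega_i=2\min_{k<2^i}(4|y_k|+1/m).$$
Put $\omega_{-1}=2$. Summing over dyadic ranges of $k$ gives, for every $z$,
$$\sum_{i=-1}^{i_*}2^i\omega_i^2\le C.\tag{B.8}$$

*Step 3: chaining.* Let $z=z(g)$ maximize $\sum g_ez_e^2$. Let $z^i$ be its conditional expectation given its cell in partition $i$. Put $z^{-1}=0$ and $u^i=z^i-z^{i-1}$. Orthogonality of martingale differences gives
$$\sum_i\mathbb E\|u^i\|^2\le\sup_{z\in\mathcal F}\|z\|^2.\tag{B.9}$$
With products taken coordinatewise,
$$z\cdot z=\sum_{i=0}^{i_*}u^i\cdot(2z-z^i-z^{i-1})+(z-z^{i_*})\cdot(z-z^{i_*}).\tag{B.10}$$

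A cell $A$ of positive probability at level $i$ determines $u^i$, $z^i$, $z^{i-1}$ and $\omega_{i-1}$. With these values frozen, define for all $g$
$$F_A(g)=\max_{z'\in A}\sum_eg_eu^i_e(2z'-z^i-z^{i-1})_e .$$
The hypothesis, applied conditionally on the $|g_e|$, gives $\mathbb EF_A\le2\|u^i\|$. Each conditional mean lies in the convex hull of its cell. So $F_A$ is $2\omega_{i-1}\|u^i\|$-Lipschitz.

Apply Lemma B.1(d) and a union bound over all levels and cells. This gives a random variable $\Theta\ge0$ with $\mathbb E\Theta^2\le C$ such that, simultaneously for all cells,
$$F_A\le\|u^i\|\big(2+\Theta\,\omega_{i-1}\sqrt{2^iL}\big).$$
Use this for the cells containing $z(g)$. By (B.10), (B.8), Cauchy–Schwarz and $i_*+1\le CL$,
$$\sum_eg_ez_e^2\le C\sqrt L\,(1+\Theta)\Big(\sum_i\|u^i\|^2\Big)^{1/2}+\frac Cm\sum_e|g_e| .$$
Take expectations and use (B.9). ∎

## C Proof of Theorem 3.4

Let $F$ denote the left side of (3). Given $\Omega$, Lemma B.3 allows us to apply Lemma B.4 to the set $\{(Z_e)_{e\in\Omega}/\sqrt{Cp_0}:Z\in\mathcal B\}$. On $\mathcal B$ we have $\sum_\Omega Z_e^2\le p(4+F)$. Gaussian symmetrization therefore gives
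$$\mathbb EF\le\frac Cp\,\mathbb E\Big[\sqrt{p_0\log(|\Omega|+2)\,p(4+F)}+p_0\Big].$$
By Cauchy–Schwarz and Jensen's inequality,
$$\mathbb EF\le C\sqrt{\frac{K\log(N+2)}N(4+\mathbb EF)}+\frac{CK}N .$$
Under (2), with a large enough constant, this implies $\mathbb EF\le1/256$.

By Lemma B.2(d), the summands $(\mathbf 1\{e\in\Omega\}/p-1)Z_e^2$ are bounded by $9K/N$. Their variances sum to at most $36K/N$. Lemma B.1(c) with $x=\log(3/\delta)$ now gives (3). ∎

## D Proof of Theorem 3.6

Fix $t$. Put $\Delta=M^*-M_t$ and $u_e=\Delta_e+\eta_e$, so that $R=\zeta+u$. Lemma B.2(b) gives $\Delta\in2D_t\mathcal B$. Let $\mathcal O=\{e\in\Omega:|\zeta_e|>\tau_e\}$.

### D.1 The Added Thresholds

The optimality conditions for Step 2 provide weights $w\in[0,1]^\Omega$ with
$$w_e=1\text{ if }g_e>h_e,\qquad w_e=0\text{ if }g_e<h_e,$$
$$\sum_ew_eV_e\preceq\rho I,\qquad\sum_ew_eh_e^2=\rho\operatorname{tr}\Lambda .$$
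Outside $\mathcal O$ we have $g_e\le|u_e|$, and hence $w_eh_e^2\le w_eu_e^2$. Since $\mathcal O$ is $(\rho/2)$-spread,
$$2\sum_{\mathcal O}h_e^2\le\rho\operatorname{tr}\Lambda\le\sum_{\mathcal O}h_e^2+\sum_\Omega w_eu_e^2 .$$
Therefore
$$\sum_{\mathcal O}h_e^2\le\sum_\Omega w_eu_e^2.\tag{D.1}$$

### D.2 The Clipping Error

Define $f=\psi_{\tau+h}(R)-\psi_\tau(\zeta)-u$. Outside $\mathcal O$,
$$|f_e|=(g_e-h_e)_+\le w_e|u_e|.$$
On $\mathcal O$ we have $|f_e|\le h_e+2|u_e|$, because $\psi_\tau(x)$ is 1-Lipschitz in both $x$ and $\tau$.

Put $s^2=8\mu_0r\rho=1/128$. By Lemma B.2(d), both $\|\sqrt w\,u\|_\Omega$ and $\|\mathbf 1_{\mathcal O}u\|_\Omega$ are at most $2sD_t+\|\eta\|_\Omega$. By (D.1), so is $\|\mathbf 1_{\mathcal O}h\|_\Omega$. Cauchy–Schwarz and Lemma B.2(d), now applied to a test matrix in $\mathcal B$, give
$$\|\mathcal W(f)\|_\circ\le4s\big(2sD_t+\|\eta\|_\Omega\big)\le\frac{D_t}{16}+\|\eta\|_\Omega.\tag{D.2}$$

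### D.3 Convergence Proof

We have
$$G-M^*=\big[\mathcal W((\Delta_e)_e)-\Delta\big]+\mathcal W(\eta)+\mathcal W(f)+\mathcal W(\psi_\tau(\zeta)).$$
Since $\mathcal B$ is convex and symmetric, polarizing (3) gives
$$\Big|\frac1p\sum_\Omega Z_eZ'_e-\langle Z,Z'\rangle\Big|\le\frac1{32}\qquad(Z,Z'\in\mathcal B).$$
So the bracket has $\circ$-norm at most $D_t/16$. Also by (3), $\|\mathcal W(\eta)\|_\circ\le3\|\eta\|_\Omega$. Together with (D.2), this yields
$$\|G-M^*\|_\circ\le D_t/8+4\|\eta\|_\Omega+\|\mathcal W(\psi_\tau(\zeta))\|_\circ .$$
Lemma B.2(c) gives (4). For the last assertion, take $\zeta=o$ and $\eta=\xi$, and sum the recursion. ∎

## E Proof of Corollary 3.8

We apply Theorem 3.6 with $\zeta=\xi+o$ and $\eta=0$. Three events are used, each failing with probability at most $\delta/3$. The first is (3).

**Part (a).** We have $\mathbb E\sum_\Omega V_e=I$ and $\|V_e\|\le\mu_1n/N$. By Lemma B.1(a) and (2), the set $\{e\in\Omega:|\xi_e|>\tau\}$ is spread at level
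$$\frac\rho8+\frac{\mu_1n}N\log\frac{6n}\delta\le\frac\rho4 .$$
This is the second event. The union of this set with the support of $o$ is $(\rho/2)$-spread, as Theorem 3.6 requires.

The vector $u=\psi_\tau(\xi+o)-\psi_\tau(\xi)$ is bounded by $2\tau$ and has $\varepsilon$-spread support. For unit vectors $x,y$, Cauchy–Schwarz gives $x^\top\mathcal W(u)y\le2\tau\varepsilon\sqrt{d_1d_2}$. By Lemma B.2(d),
$$\|\mathcal W(u)\|_\circ\le6\sqrt r\,\varepsilon\tau\sqrt{d_1d_2}.\tag{E.1}$$

Let $W=\mathcal W(\psi_\tau(\xi))$. Its mean satisfies $\|\mathbb EW\|_\circ\le2\|\mathbb EW\|_F\le2\beta\sqrt{d_1d_2}$. Symmetrization and Lemma B.3 give
$$\mathbb E\|W-\mathbb EW\|_\circ\le C\nu\sqrt{K/p}.$$
For $Z\in\mathcal B$, the independent summands of $\langle W-\mathbb EW,Z\rangle$ are bounded by $6\tau\sqrt{p_0}/p$. Their variances sum to at most $4\nu^2/p$. Lemma B.1(c) gives the third event:
$$\|W-\mathbb EW\|_\circ\le C\Big(\nu\sqrt{\frac{K+\ell}p}+\frac{\tau\sqrt{p_0}\,\ell}p\Big).$$
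Insert these bounds in (4), sum the recursion, and divide by $\sqrt{d_1d_2}$.

**Part (b).** Put $q=\min(\chi,\rho/16)$, so that $\tau=\sigma q^{-1/\alpha}$. The moment bound gives $\mathbb P(|\xi_e|>\tau)\le q$. It also lets us take $\nu^2=q\tau^2$ and $\beta=q\tau$.

We have $\ell^2\le K$. Since $\mu_0r\le\sqrt K$, we also have $\mu_0r\ell^2\le K\ell\le N$. Hence $\ell^2\le CqN$, and (5) becomes
$$\mathcal E\le C\sigma q^{-1/\alpha}\big(\sqrt{qK/N}+q+\sqrt r\varepsilon\big).$$
Considering the two possible values of $q$ gives (6).

**Part (c).** Chebyshev's inequality gives
$$\sum_ep\,\mathbb P(|\xi_e|>\tau_e)V_e\preceq\frac{\ell'}n\sum_e\|a_e\|^2\|b_e\|^2V_e\preceq\frac{\mu_1n\ell'}NI .$$
So Lemma B.1(a) and (2) give the required spread condition.

For $W=\mathcal W(\psi_\tau(\xi))$, the bias satisfies $\|\mathbb EW\|_F^2\le\sum_e\sigma^4/\tau_e^2\le\sigma^2n\ell'/p$. Lemma B.1(b), with $R=2\sigma\sqrt{n/(p\ell')}$ and $v=\sigma^2n/p$, gives $\|W-\mathbb EW\|\le C\sigma\sqrt{n\ell'/p}$. Finally, $\|W\|_\circ\le3\sqrt r\|W\|$. ∎

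## F Proof of Theorem 3.9

We combine the missed-block argument of Candès and Tao [2010] with the two-point noise law of Devroye et al. [2016].

**Construction.** Put $m_0=\lceil d/(\mu_0r)\rceil$ and $m_1=\lceil d/(\mu_1n)\rceil\le m_0$. Choose $r$ disjoint groups of $m_0$ indices and $n-r$ further groups of $m_1$ indices. They fit in $[d]$ because $\mu_0,\mu_1\ge4$. Let the columns of $X_L=X_R$ be the normalized indicators of these groups. Take
$$M^*=\begin{pmatrix}\lambda I_r&0\\hS&0\end{pmatrix},$$
where $S$ is an $(n-r)\times r$ matrix of independent uniform signs. The leverage scores of $L^*$ are at most $\max\{1/m_0,\ rh^2/(\lambda^2m_1)\}$. So Assumption 3.3 holds for every $h$ once $\lambda$ is large.

Each sign affects its own block of $m_0m_1\le8d^2/K$ entries. Call a block *blank* if it shows no nonzero observation. In each experiment below, the sign of a blank block is uniform given the data. A wrong sign in the estimate costs at least $h^2$ in squared Frobenius error. It suffices to bound probabilities on average over $S$.

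**Part (a).** The blocks are unobserved independently, each with probability at least $e^{-16N/K}\ge(\delta/n)^{1/4}$. There are at least $n/2$ blocks, and $(n/2)(\delta/n)^{1/4}\ge3\delta$. Thus some sign is wrong with probability at least $\frac12(1-e^{-3\delta})>\delta$. The value of $h$ is arbitrary.

**Part (b).** With probability at least $3/4$, a given block has at most $4pm_0m_1\le32N/K$ observations. They then form a set that is spread at level $4m_0/d\le8/(\mu_0r)$. On this event the adversary sets them to zero, and the sign is wrong with conditional probability $1/2$.

**Part (c).** Use the construction with both incoherence parameters equal to $4$. Then $d^2/(16rn)\le m_0m_1\le d^2/(4rn)$. Put
$$q=\max\Big\{\frac\varepsilon8,\frac1{4pm_0m_1}\Big\}\le1,\qquad H=\sigma(2q)^{-1/\alpha},\qquad h=qH\sqrt{m_0m_1}.$$
On a block with sign $s$, let each uncorrupted value be $sH$ with probability $q$ and zero otherwise. The noise is centered, and its $\alpha$-th absolute moment is at most $2qH^\alpha=\sigma^\alpha$. There is no noise elsewhere.

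If $q=1/(4pm_0m_1)$, each block is blank with probability at least $3/4$, without any corruption.

Suppose instead that $q=\varepsilon/8$. Call a row or column group of size $m$ *overloaded* if its blocks contain more than $\varepsilon pdm$ nonzero observations. By Markov's inequality, this has probability at most $1/8$. The adversary erases the nonzero values in every block whose two groups are not overloaded. The erased set is $\varepsilon$-spread because the $V_e$ are diagonal. Again each block is blank with probability at least $3/4$.

In both cases the expected fraction of wrong signs is at least $3/8$. So the fraction is at least $1/4$ with probability at least $1/6$. The error is then at least $c\,d\,qH\ge c'd\sigma q^{1-1/\alpha}$, and $q\ge c(rn/N+\varepsilon)$. ∎

**The Example in Remark 3.7.** Take $p=1$, $d_1=d_2=d$ large, $n_1=2$, $n_2=r=1$, a constant $X_R$, and $\xi=0$. The first column of $X_L$ is constant on half of the rows and zero elsewhere, and $M^*$ lies along it. Thus $\mu_0=2$.

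Fix $\varepsilon\le\rho/2$ and $\theta\le\varepsilon/8$, and put $\gamma=8\theta/\varepsilon$. The second column has support disjoint from the first. It is proportional to $1$ on $\theta d$ rows and to $\gamma$ on $d/4$ rows, so we may take $\mu_1n=1/\theta$. In each of the latter rows, replace a fraction $\varepsilon$ of the entries by very large positive values. This set is $\varepsilon$-spread.

The ordinary Huber objective separates over the two columns. Let $x$ be the fitted value on the $\theta d$ rows. For $x\le\varepsilon\tau/(2\gamma)$, the derivative in $x$, divided by $d^2$, is
$$\theta\psi_\tau(x)+\frac\gamma4\big[(1-\varepsilon)\psi_\tau(\gamma x)-\varepsilon\tau\big]<0 .$$
So every minimizer has $x>\varepsilon^2\tau/(16\theta)$, and its root mean square error is at least $\varepsilon^2\tau/(16\sqrt\theta)$. For Algorithm 1, (4) and (E.1) give $\mathcal E\le48\varepsilon\tau$. ∎
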